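# Sub-linear Policy Regret in Single-Peaked Bandits via One Summed Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single-peaked bandit, the reward of each arm grows with use and may later decline. Lindner, Heidari and Krause proposed the algorithm Single-Peaked Optimism (SPO) for this model. Their main theorem says that its policy regret is sub-linear on every noise-free instance. We give a short, self-contained proof of that theorem for the unmodified algorithm. The selection rule yields one inequality per round, and summing these inequalities leaves an error governed by the tail of a convergent series. The argument needs no case analysis, no count of suboptimal pulls and no concavity. It also avoids a lemma of the original proof that is false as stated.

## 1 Introduction

A resource given to someone today can change what they are able to do with the next one. Suppose a foundation awards one grant each year to one of several laboratories. A laboratory may become more productive over its first grants and less productive once it has outgrown its ideas. The foundation sees only the results of the grants it makes. Its performance should be compared with the best sequence of awards it could have made, including the growth that those awards would have caused. The shortfall is its *policy regret* [1].

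Lindner, Heidari and Krause [5] model such problems as *single-peaked bandits*. Their algorithm, SPO, samples every arm about $\log T$ times, where $T$ is the horizon. It then favors arms whose recent growth, extrapolated to the horizon, looks best. Even a small increase can make a poor arm attractive when it is extrapolated over $T$ rounds. How much can this cost? The original analysis tries to show that poor arms are eventually never chosen after the initial sampling. We instead charge the loss in each round to the increase that prompted the choice. No increase is charged twice.

**Technical findings.** After recalling the model (Section 2) and the algorithm (Section 3), we reprove the main theorem of [5] at full strength (Section 3.1). The complete proof is in Appendix B.1 and uses no result from the bandit literature. A short addition extends the theorem to all convergent reward functions (Section 4).

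**Broader implications.** The proof separates the roles of the two phases of SPO. The initial phase brings every arm close to its limiting reward. All that is required of the later extrapolation is that it wastes little. Whether it gives a valid upper bound on future rewards plays no part.

### 1.1 Related Work

Arora, Dekel and Tewari [1] introduced policy regret. Heidari, Kearns and Roth [3] studied it for increasing concave rewards and for decreasing rewards. For increasing concave rewards, sub-linear regret is attainable on each fixed instance but not uniformly over instances [2, 7].

The only earlier proof for SPO that we know of is the one in [5]. It compares the optimum with a single-arm policy and treats arms with optimal limits in a separate lemma. It handles the remaining arms by a subsequence contradiction with two cases, one of which rests on a lemma about slopes. We keep the idea, from [3, 5], of measuring performance against the largest limiting reward. The other steps become unnecessary.

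The closest technique is that of Metelli, Trovò, Pirola and Restelli [6]. They analyze a different extrapolation rule for increasing concave rewards and bound its regret by sums of powers of increments. Paying for each round with the chosen arm's bonus, as they do and as we do, is a standard device for optimistic algorithms [4]. Their argument uses concavity to make the index optimistic and monotonicity to make a single arm optimal, so it does not cover single-peaked rewards. We replace both steps by the observation that the best arm's most recent reward is already nearly optimal. Moreover, only the *tail* of the series of increments enters our sum.

Appendix A explains the gap in the original proof.

## 2 The Single-Peaked Bandit Model

There are $N$ arms. Arm $i$ has an unknown reward function $f_i:\mathbb N^+\to[0,1]$, and its $n$-th pull pays $f_i(n)$, observed exactly. A policy $\pi$ knows the horizon $T$ and makes $T$ pulls. If $n_i^T$ of them go to arm $i$, it earns
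$$
r_T(\pi)=\sum_{i=1}^N\sum_{n=1}^{n_i^T}f_i(n).
$$
Let $\mathtt{OPT}$ be a policy maximizing $r_T$ for the given functions. The policy regret of $\pi$ is $r_T(\mathtt{OPT})-r_T(\pi)$. It is *sub-linear* if it is $o(T)$ as $T\to\infty$ with $f_1,\dots,f_N$ fixed.

**Definition 1 (Single-peaked bandit [5]).** A bandit is *single-peaked* if each arm has a tipping point $\bar m_i\in\{0,1,\dots,\infty\}$ such that $f_i$ is non-decreasing and concave for $n\le\bar m_i$ and non-increasing for $n>\bar m_i$.

For $n\ge2$, the *rise* of arm $i$ at its $n$-th pull is
$$
d_i(n)=\max\{0,\ f_i(n)-f_i(n-1)\}.
$$

## 3 SPO: The Algorithm and Its Guarantee

Let $L=\max\{2,\lceil\log T\rceil\}$. The rounding and the base of the logarithm are immaterial, since we use only $L\to\infty$ and $L/T\to0$. Throughout, $T$ is large enough that $T>NL$.

**Algorithm 1 (SPO [5]).**

1. *Initial phase.* Pull every arm $L$ times.
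2. *Main phase.* Suppose $t<T$ pulls have been made, $n_i$ of them on arm $i$. Pull an arm maximizing
$$
p_i=\sum_{s=1}^{T-t}\min\{1,\ f_i(n_i)+s\,d_i(n_i)\},\tag{1}
$$
breaking ties arbitrarily. Repeat until $T$ pulls have been made.

In [5] the index is written as two cases. If $f_i(n_i)\ge f_i(n_i-1)$, it is (1) with a shifted summation variable. Otherwise it is $(T-t)f_i(n_i)$, which again equals (1) because $d_i(n_i)=0$.

### 3.1 Regret Analysis

**Theorem 1 (informal; Theorem 1 of [5]).** *The policy regret of SPO is sub-linear on every noise-free single-peaked bandit.*

After the initial phase, the arm with the largest limit $a^*$ always has a last reward close to $a^*$. An arm can therefore be selected only if its last reward plus $T$ times its last rise is at least about $a^*$. Sum this over the main phase. The last rewards add up to at most the reward of SPO. The rises add up to $o(1)$, since they are distinct terms in the tail of a convergent series. So SPO earns at least $a^*T-o(T)$, while no policy earns more than $a^*T+o(T)$. Appendix B.1 gives the formal statement and proof.

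## 4 An Extension to Convergent Rewards

The argument above uses the shape of the rewards only to ensure that they converge and that their rises are summable. The second property can be dropped.

**Theorem 2.** *If every $f_i:\mathbb N^+\to[0,1]$ converges, then the policy regret of SPO is sub-linear.*

For large $T$, an arm with a suboptimal limit is selected in the main phase only while it keeps rising, so the rises charged to it telescope. The details are in Appendix B.2. They are not needed for Theorem 1.

## 5 Conclusion

The guarantee for SPO follows from summing its selection rule over time. There is no need to determine which arms it pulls, or how often.

**Limitations.** Like the theorem it reproves, our result concerns exact observations and a fixed instance. No uniform rate is possible [2, 7]. The proof also applies to the greedy rule that follows the same initial phase and sets the extrapolation term to zero. It therefore does not explain the advantage of SPO at moderate horizons in the experiments of [5].

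**Future work.** It would be useful to know whether a similar charging argument gives a guarantee for the linear-programming index that [5] proposes for noisy rewards.

## A More on the Original Proof

The last lemma in Appendix C.1 of [5] asserts that
$$
T\,\bigl(f(n_T)-f(n_T-1)\bigr)\to0
$$
for every bounded increasing $f$ and every sequence $n_T\to\infty$. Its proof applies dominated convergence with the dominating function $g(t)=t$, which is not summable over $\mathbb N^+$. The lemma is then used to conclude that, for large $T$, an arm with a suboptimal limit receives no pull in the main phase.

Both assertions fail on the single-peaked bandit
$$
f_1(n)=\frac34,\qquad f_2(n)=\frac12-\frac1{2n}.
$$
Here $d_2(n)=1/(2n(n-1))$. Taking $n_T=L$ gives $T\,d_2(n_T)\to\infty$, contrary to the lemma.

Now consider the first round of the main phase, with $h=T-2L$ pulls remaining. Every summand of $p_2$ with $s\ge2L^2$ equals $1$. Once $h>8L^2$,
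$$
p_2\ge h-2L^2>\tfrac34h=p_1,
$$
so SPO pulls the suboptimal arm. A single rise can thus be much larger than $1/T$. The proof below only needs the sum of the late rises to be small.

## B Proofs

### B.1 Single-Peaked Rewards

**Theorem 1 (formal statement).** *For every single-peaked bandit and every way of breaking ties,*
$$
\lim_{T\to\infty}\frac{r_T(\mathtt{OPT})-r_T(\mathtt{SPO})}{T}=0.
$$

*Proof.* Each $f_i$ takes values in $[0,1]$ and never increases after it has decreased. Hence it converges, and its rises telescope to $\sum_n d_i(n)\le1$. Let $k$ be an arm with the largest limit $a^*$, and put
$$
u=\max_i\,\sup_{n\ge L}f_i(n),\qquad
\ell=\inf_{n\ge L}f_k(n),\qquad
v=\sum_{i=1}^N\sum_{n\ge L}d_i(n).
$$
As $T\to\infty$ we have $L\to\infty$, so $u\to a^*$, $\ell\to a^*$ and $v\to0$.

Suppose that in some round of the main phase SPO selects arm $i$, which it has pulled $n\ge L$ times so far. In (1), every summand of $p_k$ is at least $\ell$, and every summand of $p_i$ is at most $f_i(n)+T\,d_i(n)$. Both sums have $T-t\ge1$ terms and $p_k\le p_i$, so
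$$
\ell\le f_i(n)+T\,d_i(n).\tag{2}
$$

Sum (2) over the $T-NL$ rounds of the main phase. No pair $(i,n)$ occurs twice, and each $f_i(n)$ is the reward of a pull that SPO has made. Therefore
$$
(T-NL)\,\ell\le r_T(\mathtt{SPO})+Tv.\tag{3}
$$

Under any policy, at most $NL$ pulls pay more than $u$, and none pays more than $1$. Thus
$$
r_T(\mathtt{OPT})\le NL+(T-NL)\,u.\tag{4}
$$

Combining (3) and (4), and using $u\ge\ell$, gives
$$
0\le\frac{r_T(\mathtt{OPT})-r_T(\mathtt{SPO})}{T}\le\frac{NL}{T}+(u-\ell)+v\longrightarrow0.\qquad\blacksquare
$$

The final bound holds for every $T>NL$ and does not depend on how ties are broken. It therefore also holds in expectation under random tie-breaking.

### B.2 Convergent Rewards

*Proof of Theorem 2.* Let $a_i=\lim_n f_i(n)$, and define $k$, $a^*$, $u$ and $\ell$ as before. Inequalities (2) and (4) and the limits $u,\ell\to a^*$ remain valid. Put
$$
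\varepsilon=\max_i\,\sup_{n\ge L-1}|f_i(n)-a_i|,
$$
which tends to $0$. It suffices to prove (3) for large $T$ with $2N\varepsilon$ in place of $v$.

Suppose arm $i$ is selected $m_i\ge0$ times in the main phase, and let
$$
S_i=\sum_{n=L}^{L+m_i-1}\bigl(\ell-f_i(n)\bigr).
$$
The rewards in these sums come from distinct pulls of SPO, so
$$
(T-NL)\,\ell\le r_T(\mathtt{SPO})+\sum_{i=1}^N S_i.
$$
It remains to show that $S_i\le2T\varepsilon$.

If $a_i=a^*$, each term of $S_i$ is at most $\varepsilon$, because $\ell\le a^*$. So $S_i\le T\varepsilon$.

If $a_i<a^*$, then for large $T$ we have $f_i(n)\le a_i+\varepsilon<\ell$ for all $n\ge L$. For each $n$ in the sum, (2) then forces $d_i(n)>0$, so $d_i(n)=f_i(n)-f_i(n-1)$. Summing (2) over these $n$ gives
$$
S_i\le T\bigl(f_i(L+m_i-1)-f_i(L-1)\bigr)\le2T\varepsilon.\qquad\blacksquare
$$
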